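# SHAPE DIFFERENTIABILITY OF FINITE-ENERGY INCOMPRESSIBLE FLOW CAN FAIL BEYOND LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dependence on the domain of weak solutions of the unsteady Navier-Stokes equations ($d=2$) and Stokes equations ($d=2,3$) with no-slip condition, initial value in $L^2$ and force in $L^2(0,T;H^{-1})$. We construct bounded domains, smooth except at one boundary point, on which the method of mappings fails even for the volume preserving stretching $(x_1,x_2)\mapsto(e^sx_1,e^{-s}x_2)$. The Stokes solution operator into $L^2(0,T;H^1_0)$ is discontinuous in operator norm at $s=0$, and any prescribed modulus of continuity in $s$ is violated by the flow of a Baire-generic initial value. For the three-dimensional Stokes equations the boundary can locally be a graph with any modulus of continuity weaker than Lipschitz. This is sharp. On Lipschitz domains we show, for the same equations and data, that velocity and pressure depend analytically on $W^{1,\infty}$-transformations near the identity.

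**Key words.** shape optimization, method of mappings, unsteady Navier-Stokes equations, weak solutions, counterexample

**AMS subject classifications.** 76D55, 49Q12, 35Q30

## 1. Introduction

This paper concerns the limits of shape differentiability for unsteady incompressible flow. The method of mappings pulls the flow on $\tau(\Omega)$ back to a reference domain $\Omega$ and differentiates it with respect to $\tau$.

For stationary flow on Lipschitz domains, Bello, Fernández-Cara, Lemoine, and Simon [2] treat $W^{1,\infty}$-transformations; see [3] for holomorphic dependence. For unsteady flow, weak directional derivatives along smooth deformations were obtained in [7]. Fischer, Lindemann, M. Ulbrich, and S. Ulbrich [5] proved Fréchet differentiability of the pressure and of the velocity, the latter in the energy space $C([0,T];L^2)\cap L^2(0,T;H_0^1)$. Apart from a smallness condition for $d=3$, they make three assumptions:

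- $\Omega$ is Lipschitz;
- $\tau\in W^{1,\infty}\cap W^{1+\sigma,r}$ for some $\sigma>0$, $r>1$;
- the data are regular, in particular $v_0\in H^2$ and $f_t\in L^2(0,T;H^{-1})$.

Weak solutions exist on every bounded domain and for all data of finite energy, so one may hope to extend their theorem to that setting. The data must then be transported with the domain, since $\tau\mapsto v_0\circ\tau$ is in general not differentiable in $L^2$.

We answer this question for the planar Navier-Stokes equations and for the Stokes equations in two and three dimensions. The fractional regularity of $\tau$ and the regularity of the data can both be removed (Theorem 5.1). The Lipschitz condition on $\Omega$ then cannot be removed, even for linear $\tau$ and even if differentiability is weakened to an arbitrary modulus of continuity (Theorem 4.1). For the three-dimensional Stokes equations, this determines exactly which moduli of continuity of the boundary guarantee differentiability. The counterexample uses initial values that are merely in $L^2$, and we make no claim about non-Lipschitz domains with the regular data of [5].

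The cause is incompressibility. For the heat equation a volume preserving map leaves the time derivative unchanged, and the solution is analytic in $s$ on any bounded domain. For solenoidal fields the stretching changes the kinetic energy of horizontal and vertical channels by different factors. We build a hierarchy of Wheatstone bridges in which certain narrow valves carry no flux. An arbitrarily small stretching unbalances a sufficiently deep hierarchy so much that these valves dissipate a fixed fraction of the energy.

Two ingredients are borrowed. Haar functions describe circulations on diamond graphs in [4], and our order of the valves adapts the divergent rearrangements of Haar series of Ulyanov and Olevskii, see [11, Ch. 3]. The operator-theoretic background is Kato's square root problem, where McIntosh [12] gave an abstract counterexample and Haardt and Tolksdorf [10] proved a positive result for generalized Stokes operators on $\mathbb R^d$. In our counterexample all forms are real and symmetric, the relevant perturbation is that of the kinetic energy, and the conclusion is a jump of fixed size.

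Section 2 fixes the setting. Section 3 gives a variational criterion for nondifferentiability, which is verified in Section 4. Section 5 treats Lipschitz domains, and Section 6 treats the vortex reduction functional considered in [5].

## 2. Domain variations for weak solutions

### 2.1. The unsteady equations

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $I=(0,T)$. Let $\mathcal V(\Omega)$ be the space of solenoidal fields in $C_c^\infty(\Omega)^d$, and let $V=V(\Omega)$ and $H=H(\Omega)$ be its closures in $H_0^1$ and $L^2$. We write $\|\cdot\|$ for the $L^2$-norm, use the norm $\|\nabla\cdot\|$ on $V$, and set
$$X=C(\bar I;H)\cap L^2(I;V),\qquad Y=C(\bar I;L^2)\cap L^2(I;H^1_0).$$
A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. With the viscosity scaled to one, we consider
$$v_t-\Delta v+\kappa(v\cdot\nabla)v+\nabla p=f,\quad \operatorname{div}v=0,\quad v|_{\partial\Omega}=0,\quad v(0)=v_0. \tag{2.1}$$
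The following assumption is in force throughout.

**Assumption 2.1.** *Either $\kappa=1$ and $d=2$, or $\kappa=0$ and $d\in\{2,3\}$.*

We use the following classical facts, see [16, Ch. III] and [14, Chs. IV, V]. With our definition of $V$ they need no boundary regularity.

**Proposition 2.2.** *For $(v_0,f)\in H\times L^2(I;V^*)$, problem (2.1) has a unique weak solution $v\in X$ with $v_t\in L^2(I;V^*)$. The solution map into $X$ is Lipschitz on bounded sets, with constants independent of $\Omega$ and $T$. For $d=2$, the equation linearized at an element of $X$ is uniquely solvable in the same class, and*
$$\|y\|_{L^4(\Omega\times(0,t))}^2\le C\|y\|_{L^\infty(0,t;L^2)}\|\nabla y\|_{L^2(0,t;L^2)}\qquad(y\in Y). \tag{2.2}$$

### 2.2. Transformation to the reference domain

For a bi-Lipschitz map $\tau$ with positive Jacobian put, as in [5],
$$g_1=\det\tau',\qquad g_2=g_1\tau'^{-1}\tau'^{-T},\qquad g_3=g_1\tau'^{-T}.$$
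Let $\Psi=\Psi_\tau$ be a linear operator such that $u\mapsto(\Psi u)\circ\tau^{-1}$ maps $V$ and $H$ isomorphically onto $V(\tau(\Omega))$ and $H(\tau(\Omega))$. Define
$$m_\tau(u,w)=\int_\Omega g_1\Psi u\cdot\Psi w,\qquad a_\tau(u,w)=\int_\Omega\nabla\Psi u:g_2\nabla\Psi w,$$
$$b_\tau(u,y,w)=\int_\Omega\big((g_3^T\Psi u)\cdot\nabla\big)\Psi y\cdot\Psi w=-b_\tau(u,w,y),$$
and write $m_\tau(u)=m_\tau(u,u)$, $a_\tau(u)=a_\tau(u,u)$. Problem (2.1) on $\tau(\Omega)$ is equivalent to
$$\tfrac{d}{dt}m_\tau(u,w)+a_\tau(u,w)+\kappa b_\tau(u,u,w)=\langle f,w\rangle\quad\forall w\in V,\qquad u(0)=u_0, \tag{2.3}$$
where $u_0$ and $f$ are the transformed data. We denote the solution by $S_\tau(u_0,f)$. The solution of the linear problem ($\kappa=0$) is written $L_\tau u_0+G_\tau f$.

The counterexample uses only the maps
$$\tau_s(x)=\Lambda_sx,\qquad \Lambda_s=\operatorname{diag}(e^s,e^{-s})\ \text{ or }\ \operatorname{diag}(e^s,e^{-s},1),\qquad 0\le s\le1.$$
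For these we take the Piola transform $\Psi=\Lambda_s$ and replace the index $\tau_s$ by $s$. Then
$$e^{-2s}m_0(u)\le m_s(u)\le e^{2s}m_0(u),\qquad e^{-4s}a_0(u)\le a_s(u)\le e^{4s}a_0(u).$$
In particular, Proposition 2.2 applies to $S_s$ uniformly in $s$.

## 3. Nondifferentiability theorem

We compare the times at which two flows dissipate their energy. These can be read off from the stationary quantity
$$K_s(t)=K_s(t;U,\Omega)=\inf_{y\in\mathcal V(\Omega)}\big(m_s(U-y)+t\,a_s(y)\big).$$

**Lemma 3.1.** *For $U\in H$, $t>0$ and $R\ge1$,*
$$K_s(t)\le2\int_0^ta_s(L_sU)\,dt'\le(1+2/R)K_s(Rt).$$

*Proof.* Let $\nu$ be the spectral measure of $U$ for the self-adjoint operator defined by $a_s$ in $(H,m_s)$. Then $K_s(t)=\int\frac{t\lambda}{1+t\lambda}\,d\nu$, and the middle term equals $\int(1-e^{-2t\lambda})\,d\nu$. For $x\ge0$ we have
$$\frac{x}{1+x}\le1-e^{-2x}\le\min(1,2x)\le\frac{(R+2)x}{1+Rx}.\qquad\square$$

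Define $s_n>0$ by $\sinh^2(2s_n)=1/(10n)$.

**Definition 3.2.** A field $U\in\mathcal V(\Omega)$ is an *$n$-switch* in $\Omega$ if $|\|U\|^2-1|<1/n$ and there are $R\geq1$ and finitely many disjoint intervals $(t_i^-,t_i^+)$, with $0<t_i^-<t_i^+<1/n$, such that
$$\sum_i\big[(1+2/R)K_0(Rt_i^+)-K_0(t_i^-)\big]<\frac1n, \tag{3.1}$$
$$\sum_i\big[K_{s_n}(t_i^+)-(1+2/R)K_{s_n}(Rt_i^-)\big]>\frac1{180}. \tag{3.2}$$

This property is preserved by translations. It is also preserved if, for $\rho\le 1$, we replace $\Omega$, $U$, $t_i^\pm$ by $\rho\Omega$, $\rho^{-d/2}U(\cdot/\rho)$, $\rho^2t_i^\pm$.

**Theorem 3.3.** *Suppose that $\Omega$ has an $n$-switch $U_n$ for every $n$.*

*i) For every $t>0$,*
$$\liminf_{n\to\infty}\|(L_{s_n}-L_0)U_n\|_{L^2(0,t;V)}>\frac1{20}.$$

*ii) For every $f\in L^2(I;V^*)$ and every modulus $\omega$ there is a dense $G_\delta$-set of $u_0\in H$ with*
$$\limsup_{n\to\infty}\frac{\|S_{s_n}(u_0,f)-S_0(u_0,f)\|_{L^2(I;V)}}{\omega(s_n)}=\infty. \tag{3.3}$$

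*Proof.* i) Let $J_n\subset(0,1/n)$ be the union of the intervals of $U_n$. By Lemma 3.1,
$$2\int_{J_n}a_0(L_0U_n)\,dt<\frac1n,\qquad 2\int_{J_n}a_{s_n}(L_{s_n}U_n)\,dt>\frac1{180}.$$
Hence the lower limit is at least $360^{-1/2}>1/20$.

ii) We suppress $f$. Let $\mathcal F_M$ be the closed set of those $u_0$ for which the quotient in (3.3) is at most $M$ for all $n$. By Baire's theorem it suffices to show that $\mathcal F_M$ has no interior point.

Suppose that $\bar u$ is one, so that $\bar u+rU_n\in\mathcal F_M$ for all $n$ and all small $r>0$. For $s\in\{0,s_n\}$ put $y_s=S_s(\bar u)$ and $w_s=S_s(\bar u+rU_n)-y_s$. Then $\|w_s\|_X\le Cr$ and
$$w_s-rL_sU_n=-\kappa G_s\big(b_s(y_s,w_s,\cdot)+b_s(w_s,y_s,\cdot)+b_s(w_s,w_s,\cdot)\big).$$
For $\kappa=1$ we use $|b_s(u,y,w)|\le C\|u\|_{L^4}\|y\|_{L^4}\|\nabla w\|$, (2.2) and $\bar u\in\mathcal F_M$ to obtain
$$\|w_s-rL_sU_n\|_{L^2(0,t;V)}\le Cr\Big(r+\big(\|y_0\|_{L^2(0,t;V)}+M\omega(s_n)\big)^{1/2}\Big),$$
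with $C$ independent of $r,t,n$. For $\kappa=0$ the left side vanishes. Fix $r$ and $t\le T$ so small that the bound is below $r/100$ for large $n$. Then
$$r\|(L_{s_n}-L_0)U_n\|_{L^2(0,t;V)}\le 2M\omega(s_n)+r/50,$$
which contradicts i). $\square$

## 4. Construction of the domains

### 4.1. Failure of shape differentiability

The following theorem is our main result.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\mu$ be a modulus with $\mu(r)/r\to\infty$ as $r\to0$. There is a bounded domain $\Omega\subset\mathbb R^d$ whose boundary is $C^\infty$ except at the origin, such that the following holds for every $T>0$.*

*i) $\liminf_n\|L_{s_n}-L_0\|_{\mathcal L(H,L^2(I;V))}>1/20$, although $s_n\to0$.*

*ii) For every $f\in L^2(I;V^*)$ and every modulus $\omega$, relation (3.3) holds on a dense $G_\delta$-set of $u_0\in H$.*

*iii) Let $\omega(s)\ge s$, let $u_0$ satisfy (3.3), and let $v=S_0(u_0,f)$. Let $\tilde v_s$ be weak solutions on $\tau_s(\Omega)$ with arbitrary initial values and with transformed forces $f+O(\omega(s))$ in $L^2(I;V^*)$. Then $\|\tilde v_s\circ\tau_s-v\|_Y$ is not $O(\omega(s))$ as $s\to0$.*

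*For $d=3$, the domain is given near the origin by $x_3<\phi(x')$, $x'=(x_1,x_2)$, where $|\phi(x')-\phi(y')|\le\mu(|x'-y'|)$.*

*Proof.* Lemmas 4.4 and 4.5 below give domains of the stated form that have an $n$-switch for every $n$. Thus i) and ii) follow from Theorem 3.3.

If iii) were false, then $u^s=\Lambda_s^{-1}\tilde v_s\circ\tau_s$ would satisfy $\|u^s-v\|_X=O(\omega(s))$, and in particular $\|u^s(0)-u_0\|=O(\omega(s))$. Proposition 2.2 would give $\|S_s(u_0,f)-u^s\|_X=O(\omega(s))$, contradicting (3.3). $\square$

By iii), no other way of transporting the initial value restores differentiability. The condition on $\mu$ excludes only Lipschitz graphs: if $\liminf_{r\to0}\mu(r)/r<\infty$, then subdividing segments shows that every function with modulus $\mu$ is Lipschitz.

### 4.2. A hierarchy of bridges

Given a network $W$ with two terminals, we form a *bridge* with terminals $A,A'$ and two further nodes $C_+,C_-$. It consists of four copies of $W$, called *arms*, and one edge from $C_+$ to $C_-$, called its *valve*. The arms are labelled by $(\alpha,\beta)\in\{\pm1\}^2$. Arm $(+1,\beta)$ leads from $A$ to $C_\beta$, and arm $(-1,\beta)$ leads from $C_\beta$ to $A'$.

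Let $W_0$ be the bridge whose arms are single edges, called *pipes*. Let $W_j$ be the bridge whose arms are copies of $W_{j-1}$. By induction, $W_j$ can be drawn in the plane with its terminals on the outer face.

Fix $n$. A copy $Q$ of $W_j$ in $W_n$ has *height* $j(Q)=j$. The $4^n$ bridges of height zero are the *leaves*, and the others are *inner* bridges.

If a current $r$ passes through a bridge and its valve carries the current $c$, then Kirchhoff's node law says that the arms carry
$$\tfrac12(r+\beta l+\alpha\beta c) \tag{4.1}$$
for some $l\in\mathbb R$. A *circulation* $z=(z_e)$ is a current on $W_n$ that satisfies the node law everywhere, including at the terminals. By (4.1), the numbers $(l_Q,c_Q)$ of all bridges are free linear coordinates on the space of circulations. Set
$$|z|_s^2=\sum_{\text{pipes }e}e^{2s\alpha\beta}z_e^2,$$
where $(\alpha,\beta)$ is the label of the pipe in its leaf. Let $\bar z$ be the circulation with $c_Q=2^{j(Q)}(n4^n)^{-1/2}$ for inner $Q$ and all other coordinates zero.

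We number the valves $e_1,\dots,e_N$ recursively. In each inner bridge we list first all valves in the two arms with $\alpha\beta=-1$, then the valve of the bridge itself, and then all valves in the two arms with $\alpha\beta=1$. Let $\mathcal P$ be the set of indices of the valves of the leaves. For $0\le k\le N$ put
$$E_k(s)=\min\{|z|_s^2:\ z\text{ is a circulation and }z_{e_i}=\bar z_{e_i}\text{ for }i\le k\}.$$
This will be the energy dissipated once viscosity has stopped the flow through the first $k$ valves.

**Lemma 4.2.** *We have $E_k(s)\le|\bar z|_s^2=\cosh2s$. Moreover,*
$$E_k(0)=E_{k-1}(0)\quad(k\in\mathcal P),\qquad\sum_{k\in\mathcal P}\big(E_k(s_n)-E_{k-1}(s_n)\big)>\frac1{170}.$$

*Proof.* For inner $Q$, define functions on the set of leaves by $\beta_Q=\beta$ and $h_Q=\alpha\beta$ on the arm $(\alpha,\beta)$ of $Q$, and by zero outside $Q$. These Haar functions are mutually orthogonal in $\ell^2$. By (4.1), the currents through the leaves are
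$$r=\sum_{Q\text{ inner}}2^{-j(Q)}(l_Q\beta_Q+c_Qh_Q).$$
A leaf with values $r,l,c$ contributes
$$\cosh(2s)(r^2+l^2+c^2)+2\sinh(2s)\,rc \tag{4.2}$$
to $|z|_s^2$. Since $\sum_Q\|h_Q\|_{\ell^2}^2=n4^n$, we get $|\bar z|_s^2=\cosh 2s$.

Put $\delta=\sinh^22s$. The minimum of (4.2) over $l$ and $c$ is $r^2/\cosh2s$. Under the constraint $c=0$ it is $(1+\delta)r^2/\cosh2s$.

Let $e_k$ be the valve of the leaf $x$. Call a bridge *closed* if its valve is among $e_1,\dots,e_k$. Let $\mathcal C$ be the set of closed leaves, and let $r^0$ be the sum of the $h_Q$ over the closed inner bridges. Let $\mathcal M$ be the span of all $\beta_Q$ and the remaining $h_Q$. Then
$$n4^n\cosh(2s)\,E_k(s)=\min_{r\in r^0+\mathcal M}\sum_y\big(1+\delta1_{\mathcal C}(y)\big)r(y)^2. \tag{4.3}$$
The same formula holds for $E_{k-1}$ with $\mathcal C\setminus\{x\}$ in place of $\mathcal C$. This proves the assertion for $s=0$. Inserting the minimizer $r$ of (4.3) into the formula for $E_{k-1}$ gives
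$$n4^n\cosh(2s)\big(E_k(s)-E_{k-1}(s)\big)\ge\delta\,r(x)^2. \tag{4.4}$$

Now let $s=s_n$, so that $\delta=1/(10n)$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$. Since $r^0\perp\mathcal M$, the optimality condition reads
$$r-r^0=-\delta\,\Pi(1_{\mathcal C}r).$$
Each leaf lies in the supports of exactly $2n$ Haar functions, and the projection onto one Haar function has norm one on $\ell^\infty$. Thus $\|\Pi\|_{\ell^\infty\to\ell^\infty}\le2n$. As $\|r^0\|_\infty\le n$, we obtain
$$\|r-r^0\|_\infty\le\tfrac15\big(n+\|r-r^0\|_\infty\big),\qquad\text{hence}\qquad\|r-r^0\|_\infty\le n/4.$$

By our numbering, an inner bridge $Q$ containing $x$ is closed if and only if $h_Q(x)=1$. Therefore $r^0(x)=N_+(x):=\#\{Q:h_Q(x)=1\}$. The mean of $N_+$ over the leaves is $n/2$. We sum (4.4) over $x$ and apply Jensen's inequality:
$$\sum_{k\in\mathcal P}\big(E_k(s_n)-E_{k-1}(s_n)\big)\ge\frac{\delta}{n4^n\cosh2s_n}\sum_x\Big(N_+(x)-\frac n4\Big)_+^2\ge\frac1{160\cosh2s_n}.$$
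Finally, $\cosh2s_n\le\sqrt{1.1}<170/160$. $\square$

### 4.3. Realization by narrow channels

Draw $W_n$ in the plane with $A$ on the outer face, so that each edge contains a segment parallel to a coordinate axis. For pipes we take the $x_1$-axis if $\alpha\beta=1$ and the $x_2$-axis otherwise.

After thickening and dilating the drawing, we obtain a smooth bounded domain $D$ of the following form. For each edge $e$ it contains a rectangle $\{|\xi|\le3,\ |\eta|<1\}$ whose long sides lie on $\partial D$. Here $(\xi,\eta)$ are local Cartesian coordinates, with $\xi$ along the oriented segment. The rectangles have disjoint closures. Removing their parts $\{|\xi|\le2\}$ leaves one connected Lipschitz *chamber* for each node. Fix an open arc $\Gamma$ of the outer boundary of $D$, on the chamber of $A$ and away from the rectangles.

For small $\varepsilon>0$ put
$$\lambda_k=\varepsilon^{-2(N-k+2)}\quad(1\le k\le N+1),\qquad t_k=\varepsilon/\lambda_{k+1}\quad(0\le k\le N),\qquad R=\varepsilon^{-1/2}.$$
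Each edge receives a neck of half-length $\ell_e$ and half-width $w_e$, where
$$\ell_e=1,\ w_e=\varepsilon\ \text{ for pipes},\qquad \ell_{e_k}=w_{e_k}=(\varepsilon/\lambda_k)^{1/2}\ \text{ for valves}.$$

To define the necks, fix smooth nondecreasing functions $\sigma$ and $\Theta$ with $\sigma(t)=1$ for $t\le0$, $\sigma(t)=t$ for $t\ge2$, $\Theta(t)=t$ for $t\le\frac12$, and $\Theta(t)=1$ for $t\ge1$. Set
$$\gamma_e(\xi)=\Theta\big(w_e\,\sigma((|\xi|-\ell_e)/w_e)\big).$$
Then $\gamma_e=w_e$ for $|\xi|\le\ell_e$ and $\gamma_e=1$ for $|\xi|\ge2$. Uniformly in $\varepsilon$,
$$\gamma_e\asymp w_e+(|\xi|-\ell_e)_+,\qquad|\gamma_e'|+\gamma_e|\gamma_e''|\le C. \tag{4.5}$$
Let $D^\varepsilon$ be the smooth domain obtained by narrowing each rectangle to $\{|\eta|<\gamma_e(\xi)\}$.

**Lemma 4.3.** *For small $\varepsilon$ there is $U\in\mathcal V(D^\varepsilon)$ that is an $n$-switch in every bounded open set $\Omega\supset D^\varepsilon$ with $\Omega\cap\partial D^\varepsilon\subset\Gamma$.*

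*Proof.* Let $\theta>0$. Choose a smooth function $\chi$ with $\chi'\in C_c^\infty(-1,1)$, $\int\chi'=1$ and $2\int\chi'^2\le1+\theta$. Below, $s\in\{0,s_n\}$. Constants may depend on $n$ and $\theta$, but not on $\varepsilon$ or $\Omega$.

*Upper bound.* Put $\psi_e=\chi(\eta/\gamma_e(\xi))$, and fix $\zeta\in C_c^\infty(-3,3)$ with $\zeta=1$ near $[-2,2]$. For a circulation $z$, consider the field that equals $z_e\zeta(\xi)(\partial_\eta\psi_e,-\partial_\xi\psi_e)$ in the channel of $e$ and vanishes elsewhere.

Its divergence $z_e\zeta'(\xi)\chi'(\eta)$ is independent of $\varepsilon$ and compactly supported in the chambers. By the node law it has mean zero on each chamber. We can therefore remove it by a smooth field that is compactly supported in the chambers, linear in $z$ and independent of $\varepsilon$ [6, Sec. III.3]. After multiplication by $\sqrt\varepsilon$ we obtain a field $Z^\varepsilon z\in\mathcal V(D^\varepsilon)$. By (4.5),
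$$\int|\partial_\eta\psi_e|^2=\frac{2\ell_e}{w_e}\int\chi'^2+O(|\log\varepsilon|),\qquad\int|\partial_\xi\psi_e|^2=O(|\log\varepsilon|),$$
$$\int|\nabla^2\psi_e|^2\le C\int\gamma_e^{-3}\,d\xi\le C\ell_ew_e^{-3}.$$
Since $m_s(y)=\int(e^{2s}y_1^2+e^{-2s}y_2^2)$, the orientation of the pipes gives
$$m_s(Z^\varepsilon z)\le(1+\theta)|z|_s^2+o(1).$$
If $z$ vanishes on $e_1,\dots,e_k$, then also $a_s(Z^\varepsilon z)\le C(z)\lambda_{k+1}$.

Set $U=Z^\varepsilon\bar z$. Let $z^k$ be a minimizer for $E_k(s)$, and use $Z^\varepsilon(\bar z-z^k)$ in the definition of $K_s$. Since $Rt_k\lambda_{k+1}=\sqrt\varepsilon$, we get
$$K_s(Rt_k)\le(1+\theta)E_k(s)+o(1). \tag{4.6}$$

*Lower bound.* A field $y\in\mathcal V(\Omega)$ vanishes on $\partial D^\varepsilon\setminus\Gamma$. Its flux through the channel of $e$ is thus independent of $\xi$, and we denote it by $\sqrt\varepsilon\,\hat y_e$. The node law holds for $\hat y$ at every node other than $A$, and hence also at $A$. The Cauchy-Schwarz inequality in the necks of the pipes and Poincaré's inequality across the necks of the valves give
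$$|\hat y|_s^2\le m_s(y),\qquad\hat y_{e_i}^2\le4\lambda_i^{-1}\|\nabla y\|^2. \tag{4.7}$$

Since $E_k(s)\le2$, it suffices to consider $y$ with $t_ka_s(y)\le2$. As $t_k\lambda_k=1/\varepsilon$, we then have $\hat y_{e_i}=O(\sqrt\varepsilon)$ for $i\le k$. The valve currents are free coordinates, so $\bar z-\hat y$ lies within $O(\sqrt\varepsilon)$ of a competitor for $E_k(s)$. Applying (4.7) to $U-y$, and using $\hat U=\bar z$, we obtain
$$K_s(t_k)\ge E_k(s)-o(1). \tag{4.8}$$

*Conclusion.* The same estimates show $1\le\|U\|^2\le1+\theta+o(1)$. Take the intervals $(t_{k-1},t_k)$, $k\in\mathcal P$, which lie in $(0,\varepsilon^3)$. If we choose first $\theta$ and then $\varepsilon$ small, then (4.6), (4.8) and Lemma 4.2 give (3.1) and (3.2). $\square$

### 4.4. The planar domain

For $d=2,3$, fix a smooth bounded domain $\Omega_0\subset\{x_d<0\}$ that contains the lower half of the unit ball. Let $B_n\subset\mathbb R^2$ be the disc with centre $(2^{-n},0)$ and radius $2^{-n-2}$. These discs are disjoint.

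**Lemma 4.4.** *There is a bounded planar domain, smooth except at the origin, that has $n$-switches $U_n$ for all $n$, with $|\operatorname{supp}U_n|\to0$.*

*Proof.* Place the domain $D^\varepsilon$ of Lemma 4.3 above the line $x_2=0$. Join it to the lower half-plane by a tube that meets $\overline{D^\varepsilon}$ only in $\Gamma$, so that the union is smooth. This is possible because $\Gamma$ lies on the outer boundary. Inside $B_n$, replace $\Omega_0$ by a copy of this union, scaled so that it differs from the half-plane only in a compact subset of $B_n$. Do this for every $n$. Lemma 4.3 and scale invariance give the switches. $\square$

### 4.5. Graph domains in three dimensions

**Lemma 4.5.** *Let $\mu$ be as in Theorem 4.1. There is a function $\phi\ge0$ with modulus $\mu$, smooth outside the origin and compactly supported in the unit disc, such that $\Omega=\Omega_0\cup\{0\le x_3<\phi(x')\}$ has $n$-switches $U_n$ for all $n$, with $|\operatorname{supp}U_n|\to0$.*

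*Proof.* Fix $n$, and let $U$ be the planar $n$-switch in $D^\varepsilon$. Conditions (3.1) and (3.2) are strict inequalities for finitely many numbers $K_s(t)$. They persist if these numbers change by at most $2\theta$, for some $\theta>0$. For each of these pairs $(s,t)$, choose $y_{s,t}\in\mathcal V(D^\varepsilon)$ that attains $K_s(t)$ up to $\theta$. Choose $\zeta\in C_c^\infty(D^\varepsilon)$ with $0\le\zeta\le1$ and $\zeta=1$ on the supports of $U$ and of all $y_{s,t}$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$, and put $\varphi_\ell=\ell^{-1/2}\varphi(\cdot/\ell)$. For a planar field $y$, write $y^\ell=(y(x')\varphi_\ell(x_3),0)$. Let $\Omega'\subset\mathbb R^3$ be any bounded open set for which
$$F=\{0<x_3<\ell\zeta(x')\}$$
is a union of components of $\Omega'\cap\{x_3>0\}$. We claim that $U^\ell$ is an $n$-switch in $\Omega'$ if $\ell$ is large, independently of $\Omega'$.

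The competitor $y_{s,t}^\ell$ shows that
$$K_s(t;U^\ell,\Omega')\le K_s(t;U,D^\varepsilon)+\theta+O(\ell^{-2}).$$
Conversely, let $y\in\mathcal V(\Omega')$ attain the infimum on the left up to an error of at most one. Put
$$\bar y(x')=\int_0^\ell1_F\,(y_1,y_2)\,\varphi_\ell\,dx_3\in C_c^\infty(D^\varepsilon)^2.$$
By the Cauchy-Schwarz inequality, $m_s(U-\bar y)\le m_s(U^\ell-y)$ and $a_s(\bar y)\le a_s(y)$. Moreover, $\operatorname{div}\bar y=\int1_Fy_3\varphi_\ell'\,dx_3$ has norm $O(1/\ell)$ in $L^2$. Bogovskiĭ's operator on the fixed domain $D^\varepsilon$ therefore changes $\bar y$ by $O(1/\ell)$ in $H^1_0$ into an element of $V(D^\varepsilon)$. Hence
$$K_s(t;U^\ell,\Omega')\ge K_s(t;U,D^\varepsilon)-O(1/\ell),$$
and the claim follows.

Fix such an $\ell$, and set
$$\phi_n(x')=\rho_n\ell\,\zeta\big((x'-(2^{-n},0))/\rho_n\big).$$
Then $|\phi_n(x')-\phi_n(y')|\le M_n\min(|x'-y'|,\rho_n)$, with $M_n$ independent of $\rho_n$. Choose $\rho_n\le1$ so small that $\operatorname{supp}\phi_n\subset B_n$ and $\mu(r)\ge2^nM_nr$ for $r\le\rho_n$. Then $\phi_n$ has modulus $2^{-n}\mu$. By the claim and scale invariance, $\phi=\sum_n\phi_n$ has the required properties. $\square$

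## 5. Differentiability on Lipschitz domains

In this section $\Omega$ is a bounded Lipschitz domain. Let $L_0^2$ be the space of $L^2$-functions with mean zero, and let $\mathcal N$ be its closure in $H^1(\Omega)^*$. Put $P=L^2(I;L_0^2)\cap W^{1,1}(I;\mathcal N)$, so that $P^*$ is the pressure space of [5]. By [8], see also [5, Lem. 4.10], the divergence has a right inverse $B$ that is bounded from $L_0^2$ to $H_0^1$ and from $\mathcal N$ to $L^2$.

We extend $\tau-\mathrm{id}$ to $\mathbb R^d$ by a bounded linear operator [15, Ch. VI] and assume that $\|\tau-\mathrm{id}\|_{W^{1,\infty}}<\rho$, with $\rho$ small. By Piola's identity,
$$\operatorname{div}_\tau y:=\operatorname{div}(g_3^Ty)=\operatorname{tr}(g_3\nabla y).$$
This operator maps $H_0^1$ to $L_0^2$ and $L^2$ to $\mathcal N$, and it is polynomial in $\tau$. Hence
$$\Psi_\tau=\big(\mathrm{Id}+B(\operatorname{div}_\tau-\operatorname{div})\big)^{-1}$$
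is analytic in $\tau$ as an operator on $H^1_0$ and on $L^2$, and $\operatorname{div}_\tau\Psi_\tau=\operatorname{div}$. Since $\tau(\Omega)$ is Lipschitz [2, Lem. 3], the operator $\Psi_\tau$ is admissible in Section 2.2.

For a pulled-back force $F\in L^2(I;H^{-1})$, the pulled-back velocity is $v=\Psi_\tau S_\tau(u_0,\Psi_\tau^*F)$. The pressure is defined by
$$\langle p,\operatorname{div}_\tau w\rangle=\Big[\int_\Omega g_1v\cdot w\Big]_0^T+\int_I\!\int_\Omega\big(\nabla v:g_2\nabla w-g_1v\cdot w_t-\kappa((g_3^Tv)\cdot\nabla)w\cdot v\big)-\int_I\langle F,w\rangle \tag{5.1}$$
for $w\in L^2(I;H_0^1)\cap W^{1,1}(I;L^2)$. The right side vanishes if $\operatorname{div}_\tau w=0$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $\Omega$ be a bounded Lipschitz domain. For small $\rho$, the map $(\tau,u_0,F)\mapsto(v,p)\in Y\times P^*$ is real analytic on*
$$\{\|\tau-\mathrm{id}\|_{W^{1,\infty}}<\rho\}\times H\times L^2(I;H^{-1}).$$
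*Moreover, $\tau\mapsto L_\tau\in\mathcal L(H,X)$ is analytic.*

In particular, $(v,p)$ is Fréchet differentiable in $\tau\in W^{1,\infty}$ whenever the pulled-back data are.

For the proof we allow complex $\tau$ and extend all forms bilinearly. Put $\|y\|_\lambda^2=\|\nabla y\|^2+|\lambda|\|y\|^2$. For small $\rho$, perturbation of the case $\tau=\mathrm{id}$ gives
$$|(\lambda m_\tau+a_\tau)(y,\bar y)|\ge c\|y\|_\lambda^2\qquad(y\in V,\ |\arg\lambda|\le3\pi/4). \tag{5.2}$$
So $\lambda m_\tau+a_\tau$ has a uniformly bounded inverse $\mathcal R(\lambda):V^*\to V$, which is holomorphic in $\tau$. For $u_0\in H$, put $\hat u(\lambda)=\mathcal R(\lambda)m_\tau(u_0,\cdot)$.

**Lemma 5.2.** *Uniformly in complex $\tau$, we have $\int_0^\infty\|\nabla\hat u(\lambda)\|^2d\lambda\le C\|u_0\|^2$.*

*Proof.* We compare with the heat flow on $\mathbb R^d$. Extend $v_0=\Psi_\tau u_0$ by zero, and set
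$$k_t(x,y)=(4\pi t)^{-d/2}e^{-(\tau(x)-\tau(y))\cdot(\tau(x)-\tau(y))/4t},\qquad w(t)=\int k_t(\cdot,y)g_1(y)v_0(y)\,dy.$$
For small $\rho$ we have $|k_t(x,y)|\le C\mathcal G_t(x-y)$, where $\mathcal G_t(x)=t^{-d/2}e^{-|x|^2/8t}$. We first prove
$$\int_0^\infty\Big(\|\nabla w(t)\|_{L^2(\mathbb R^d)}^2+t^{-1}\|w(t)\|_{L^2(\Omega^c)}^2\Big)dt\le C\|u_0\|^2. \tag{5.3}$$

For the first term we use the following case of Semmes' $T(b)$ theorem [13], see also [9, Thm. 2.1]. Suppose that kernels $\Phi_r$ satisfy
$$|\Phi_r|+r|\nabla_{x,y}\Phi_r|\le Cr^{-d}e^{-c|x-y|^2/r^2},$$
and that $\int\Phi_r(x,y)b(y)\,dy=0$ for some $b$ with $|b|\le2$ and $\operatorname{Re}b\ge\frac12$. Then the associated operators satisfy $\int_0^\infty\|\Phi_rg\|^2\,dr/r\le C'\|g\|^2$.

We take $\Phi_r=(\tau(y)-\tau(x))k_{r^2}(x,y)/2r$ and $b=g_1$. The cancellation holds for real $\tau$ by substitution, and for complex $\tau$ by analytic continuation. Since $r\nabla_xk_{r^2}=\tau'(x)^T\Phi_r$, this bounds the first term.

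For the second term, let $\varrho(y)=\operatorname{dist}(y,\partial\Omega)$. As $\Omega$ is Lipschitz, $\int_{\Omega\cap B(x,r)}\varrho^{-1/2}\le Cr^{d-1/2}$, and thus $\mathcal G_t*(1_\Omega\varrho^{-1/2})\le Ct^{-1/4}$. By the Cauchy-Schwarz inequality,
$$\|w(t)\|_{L^2(\Omega^c)}^2\le Ct^{-1/4}\int_{\Omega^c}\mathcal G_t*(\varrho^{1/2}|v_0|^2)\le C\int_\Omega|v_0|^2(\varrho^2/t)^{1/4}e^{-\varrho^2/16t}.$$
Integration against $dt/t$ completes the proof of (5.3).

Let $\hat w(\lambda)$ be the Laplace transform of $w$. The $L^2(0,\infty)$-boundedness of this transform, Jensen's inequality and (5.3) give
$$\int_0^\infty\Big(\|\nabla\hat w\|_{L^2(\mathbb R^d)}^2+\lambda\|\hat w\|_{L^2(\Omega^c)}^2\Big)d\lambda\le C\|u_0\|^2. \tag{5.4}$$
For real $\tau$, the field $w\circ\tau^{-1}$ is the heat flow of a solenoidal field. Hence
$$\operatorname{div}_\tau\hat w=0,\qquad\int\big(\lambda g_1\hat w\cdot\varphi+\nabla\hat w:g_2\nabla\varphi\big)=\int g_1v_0\cdot\varphi\quad\forall\varphi\in H^1(\mathbb R^d)^d. \tag{5.5}$$
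Both identities extend to complex $\tau$ by analytic continuation.

Let $\lambda\ge1$, and let $e$ be the Stein extension [15, Ch. VI] of $\hat w|_{\mathbb R^d\setminus\bar\Omega}$ to $\mathbb R^d$. Then
$$\|e\|_\lambda^2\le C\big(\|\nabla\hat w\|^2+\lambda\|\hat w\|_{L^2(\Omega^c)}^2\big),\qquad \hat w-e\in H_0^1(\Omega)^d.$$
The function $q=\operatorname{div}_\tau(\hat w-e)=-\operatorname{div}_\tau e$ vanishes outside $\Omega$ and satisfies $\|q\|\le C\|\nabla e\|$. Testing it with extensions of functions in $H^1(\Omega)$ gives $\|q\|_{\mathcal N}\le C\|e\|$.

Put $y=\Psi_\tau^{-1}(\hat w-e)-Bq\in V$. On $\Omega$, the field $\hat w-\Psi_\tau y=e+\Psi_\tau Bq$ has $\lambda$-norm at most $C\|e\|_\lambda$. By (5.5), $\hat w$ and $\Psi_\tau\hat u$ satisfy the same equation for test fields in $\Psi_\tau V$. So (5.2) yields $\|\hat u-y\|_\lambda\le C\|e\|_\lambda$, and consequently
$$\|\nabla\hat u(\lambda)\|\le C\big(\|\nabla\hat w\|+\|e\|_\lambda\big).$$
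Now apply (5.4). For $\lambda\le1$, use $\|\nabla\hat u(\lambda)\|\le C\|u_0\|$. $\square$

*Proof of Theorem 5.1.* By (5.2), $\|\lambda\hat u(\lambda)\|\le C\|u_0\|$. Thus $L_\tau$ is a uniformly bounded analytic semigroup on $H$, given by
$$L_\tau u_0(t)=\frac1{2\pi i}\int e^{\lambda t}\hat u(\lambda)\,d\lambda$$
along the rays $\arg\lambda=\pm3\pi/4$. With $r=|\lambda|$ we have
$$\hat u(\lambda)=\frac r\lambda\hat u(r)+\Big(1-\frac r\lambda\Big)\mathcal R(\lambda)a_\tau(\hat u(r),\cdot),$$
and hence
$$\|\nabla L_\tau u_0(t)\|\le C\int_0^\infty e^{-rt/\sqrt2}\|\nabla\hat u(r)\|\,dr.$$
Lemma 5.2 and the $L^2$-boundedness of the Laplace transform show that $L_\tau:H\to X$ is uniformly bounded.

The Laplace transform of $G_\tau f$ is $\mathcal R(\lambda)\hat f(\lambda)$. By Plancherel's theorem, $G_\tau:L^2(I;V^*)\to L^2(I;V)$ is uniformly bounded. For $f$ in the dense set $\{m_\tau(g,\cdot):g\in L^2(I;H)\}$, Duhamel's formula and the symmetry of the forms give
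$$m_\tau(G_\tau f(t),z)=\int_0^t\langle f(t'),L_\tau z(t-t')\rangle\,dt'\qquad(z\in H).$$
So $G_\tau$ is uniformly bounded into $C(\bar I;H)$ as well.

For fixed data, the resolvent formulas show that $L_\tau u_0$ and $G_\tau f$ are holomorphic in $\tau$ with values in $L^2(I;H)$. A bounded map that is holomorphic when tested with a separating family of functionals is holomorphic [1, Thm. 3.1]. Hence $L_\tau$ and $G_\tau$ are holomorphic in operator norm, as operators into $X$. This settles the velocity for $\kappa=0$.

For $\kappa=1$, write (2.3) as
$$u+G_\tau b_\tau(u,u,\cdot)=L_\tau u_0+G_\tau f\quad\text{in }X.$$
By (2.2), both sides are analytic in all variables. For real $\tau$ and $u$, the derivative of the left side in $u$ is bijective on $X$. Indeed, it maps $g+y$ to $g$ exactly when $y$ solves the linearized equation with zero initial value and force $-b_\tau(u,g,\cdot)-b_\tau(g,u,\cdot)$, and Proposition 2.2 applies. The analytic implicit function theorem gives the assertion for $v$.

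Finally, inserting $w=\Psi_\tau Bq$ with $q\in P$ into (5.1) expresses $p\in P^*$ as an analytic function of $(\tau,v,F)$. $\square$

## 6. Nondifferentiability of the reduced objective function

An objective function can be shape differentiable even when the state is not. We show that the failure in Theorem 4.1 does reach the vortex reduction functional $J_2$ of [5, Sec. 5], taken over the whole domain. For data $x=(u_0,f)\in H\times L^2(I;V^*)$, let $\tilde v_s$ be the corresponding flow on $\tau_s(\Omega)$, and put
$$j(s;x)=\int_I\int_{\tau_s(\Omega)}|\operatorname{curl}\tilde v_s|^2=\int_Ia_s(S_s(x))\,dt.$$

**Theorem 6.1.** *Let Assumption 2.1 hold, and let $\Omega$ be the domain constructed in Section 4. There is $\eta>0$ such that, for every modulus $\omega$,*
$$\limsup_{n\to\infty}\frac{|j(s_n;x)-j(0;x)|}{\omega(s_n)}=\infty$$
*on a dense $G_\delta$-subset of the ball $\{\|x\|<\eta\}$ in $H\times L^2(I;V^*)$.*

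*Proof.* By (2.2) and the contraction principle, $S_s$ extends holomorphically to a complex ball around $x=0$, with radius and bound independent of $s$. Let $x_1=(U_n,0)$ and $x_2=(0,f_n)$, where $f_n$ has norm one and
$$\int_I\langle f_n,(L_{s_n}-L_0)U_n\rangle\,dt=\|(L_{s_n}-L_0)U_n\|_{L^2(I;V)}.$$
For $\|x\|<\eta$ with $\eta$ small, Cauchy's estimates give
$$D_x^2j(s;x)[x_1,x_2]=2\int_Ia_s(L_sU_n,G_sf_n)\,dt+O(\eta).$$
By differentiating $m_s(L_sU_n,G_sf_n)$ in time, we see that the main term equals
$$\int_I\langle f_n,L_sU_n\rangle\,dt-m_s\big(L_sU_n(T),G_sf_n(T)\big).$$
The last term tends to zero uniformly in $s$. Indeed, the spectral theorem and the embedding $V\subset L^4$ give
$$\|L_sU_n(T)\|\le C\|m_s(U_n,\cdot)\|_{V^*}\le C|\operatorname{supp}U_n|^{1/4}.$$
By Theorem 3.3 i), we can thus fix $\eta$ such that $\Delta_n=j(s_n;\cdot)-j(0;\cdot)$ satisfies $D^2\Delta_n(x)[x_1,x_2]\ge1/40$ on the ball for all large $n$.

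Suppose that the relatively closed set $\{x:|\Delta_n(x)|\le M\omega(s_n)\text{ for all }n\}$ has an interior point. At that point, take the mixed second difference of $\Delta_n$ with steps $rx_1$ and $rx_2$, for a small fixed $r>0$. For large $n$ it is at least $r^2/40$ and at most $4M\omega(s_n)$, which is impossible. Baire's theorem concludes the proof. $\square$

## References

[1] W. Arendt and N. Nikolski, *Vector-valued holomorphic functions revisited*, Math. Z. 234, pp. 777–805, 2000

[2] J. A. Bello, E. Fernández-Cara, J. Lemoine, and J. Simon, *The differentiability of the drag with respect to the variations of a Lipschitz domain in a Navier-Stokes flow*, SIAM J. Control Optim. 35, pp. 626–640, 1997

[3] A. Cohen, C. Schwab, and J. Zech, *Shape holomorphy of the stationary Navier-Stokes equations*, SIAM J. Math. Anal. 50, pp. 1720–1752, 2018

[4] S. J. Dilworth, D. Kutzarova, and M. I. Ostrovskii, *Lipschitz-free spaces on finite metric spaces*, Canad. J. Math. 72, pp. 774–804, 2020

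[5] M. Fischer, F. Lindemann, M. Ulbrich, and S. Ulbrich, *Fréchet differentiability of unsteady incompressible Navier-Stokes flow with respect to domain variations of low regularity by using a general analytical framework*, SIAM J. Control Optim. 55, pp. 3226–3257, 2017

[6] G. P. Galdi, *An introduction to the mathematical theory of the Navier-Stokes equations*, 2nd ed., Springer, 2011

[7] Z. Gao, Y. Ma, and H. Zhuang, *Optimal shape design for the time-dependent Navier-Stokes flow*, Internat. J. Numer. Methods Fluids 57, pp. 1505–1526, 2008

[8] M. Geissert, H. Heck, and M. Hieber, *On the equation div u = g and Bogovskiĭ's operator in Sobolev spaces of negative order*, Oper. Theory Adv. Appl. 168, pp. 113–121, 2006

[9] A. Grau de la Herrán and S. Hofmann, *Generalized local Tb theorems for square functions, and applications*, arXiv:1212.5870

[10] L. Haardt and P. Tolksdorf, *On Kato's square root property for the generalized Stokes operator*, arXiv:2410.18787

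[11] B. S. Kashin and A. A. Saakyan, *Orthogonal series*, AMS, 1989

[12] A. McIntosh, *On the comparability of $A^{1/2}$ and $A^{*1/2}$*, Proc. Amer. Math. Soc. 32, pp. 430–434, 1972

[13] S. Semmes, *Square function estimates and the T(b) theorem*, Proc. Amer. Math. Soc. 110, pp. 721–726, 1990

[14] H. Sohr, *The Navier-Stokes equations: An elementary functional analytic approach*, Birkhäuser, 2001

[15] E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970

[16] R. Temam, *Navier-Stokes equations: Theory and numerical analysis*, 3rd ed., North-Holland, 1984
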